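\documentclass{article}

\usepackage{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\erisk}{R_{emp}}
\newcommand{\Lin}{\operatorname{Lin}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Training ranking SVMs at the cost of classification using variance
reduction and merging networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
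Order statistics trees allow a linear ranking support vector machine (RankSVM)
with real valued utility scores to be trained in $O(\kappa)$ iterations of cost
$T=ms+m\log m$. Here $m$ is the number of examples, $s$ their average sparsity,
and $\kappa=1/(\lambda\epsilon)$ for normalized data, regularization $\lambda$
and accuracy $\epsilon$. Smoothing is known to lower the iteration count to
about $\sqrt{\kappa}$. We give a randomized method with expected total cost
$O(T(1+\sqrt{\kappa/m}))$ when no score is shared by a majority of the
examples, and a corresponding bound for all other score distributions. Its
error is relative rather than additive. We also show that the pairwise hinge
loss is exactly the minimum, over auxiliary variables, of a sum of
$O(m\log^2m)$ hinge terms. Hence RankSVM reduces to a single classification SVM
of nearly the same input size, and given the Gram matrix it can be trained to
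high accuracy in the time of a linear program with about $m$ variables.
\end{abstract}

\section{Introduction}

The ranking support vector machine (RankSVM) \citep{herbrich,joachims02} learns
a scoring function by charging a hinge loss to every pair of examples with
different utility scores. A training set of $m$ examples can have of order $m^2$
such pairs. How much of this number must appear in the running time is the
basic algorithmic question about the method.

Let $s$ be the average number of non-zero features per example, and write
$T=ms+m\log m$. Let $\kappa=\rho^2/(\lambda\epsilon)$, where $\rho/2$ is the
largest norm of an example, $\lambda$ the regularization parameter and
$\epsilon$ the accuracy. \citet{joachims06} computed a subgradient in $O(T)$
time for a constant number of utility levels, and \citet{airola} did so for
arbitrary real scores. The main theorem of the latter paper gives $O(T)$
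training time for fixed $\epsilon$ and $\lambda$. It rests on a bundle method
\citep{teo}, and with all parameters displayed the bound is $O(T\kappa)$, not
counting the quadratic subproblems. Since $\lambda$ and $\epsilon$ are usually
decreased as $m$ grows, the factor $\kappa$ can be larger than $m$ itself.

Several better bounds are known. \citet{zhang} combine smoothing with Nesterov's
method and obtain $O(T\sqrt\kappa)$, up to logarithms, for two utility levels.
This extends to real scores by using trees that store sums, as \citet{leelin} do
for the squared hinge loss. Stochastic subgradient descent on random pairs
\citep{sculley,pegasos} takes $O(T+\bar s\kappa)$ time, where $\bar s$ is the
average cost of reading a pair. Accelerated stochastic methods
\citep{accsdca,katyusha} train a classification SVM in about
$m+\sqrt{m\kappa}$ steps, but on $m^2$ pairs this becomes $m^2+m\sqrt\kappa$,
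which gains nothing over smoothing.

Other methods are preferable at high accuracy. We let $\tilde O$ hide powers of
$\log(m(2+\rho^2/\lambda)/\epsilon)$. With $n$ features, the cutting plane method
of \citet{jlsw} takes $\tilde O(nT+n^3)$ time. For $n\geq m$, and for kernels,
the best bound we know is $\tilde O(m^{2.5})$ once the Gram matrix is available.
It comes from the interior point method of \citet{leesidford}, applied to a
program with $\tilde O(m)$ variables and one sparse term for each pair.

In this work we improve the bounds in both regimes.
Theorem~\ref{thm:main} gives expected training time
\[
O\bigl(T+\sqrt{T\bar s\kappa}\bigr)
\]
for relative error $\epsilon$. This never exceeds the smoothing bound or the
stochastic subgradient bound. When $\bar s=\Theta(s)$, $s\geq\log m$ and
$\kappa\geq m$, it is smaller than the better of the two by a factor of order
$\min(\sqrt m,\sqrt{\kappa/m})$. For example, at $\rho=1$ and
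$\lambda=\epsilon=1/m$ the bound of \citet{airola} is $m^3s$, the later first
order methods give $m^2s$, and ours gives $m^{3/2}s$. The method is assembled from
known optimization techniques, which we credit where they are used. The gain
comes from the fact that variance reduction can obtain its exact gradients from
search trees, without a pass over the pairs.

Our second result is structural. Theorem~\ref{thm:formula} expresses the RankSVM
risk exactly with $O(m\log^2m)$ hinge terms, so the pairs can be removed from the
optimization problem itself. It follows that RankSVM reduces to one sparse
classification SVM (Theorem~\ref{thm:svm}), and that the exponent $2.5$ above
can be replaced by the exponent of linear programming (Theorem~\ref{thm:high}).
That exponent is below $2.38$ by \citet{cls}, and at most $9/4$ according to the
recent preprints \citep{truly,ninefourths}.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:opt} develops the
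stochastic optimization procedure, and Section~\ref{sec:cost} implements it and
proves the first bound. Section~\ref{sec:compact} contains the compact
formulation and its consequences, and Section~\ref{sec:conclusion} concludes.

\section{Learning setting}\label{sec:setting}

The training set consists of examples $(\x_i,y_i)\in\mathbb{R}^n\times\mathbb{R}$,
$1\leq i\leq m$, and $X$ is the matrix with columns $\x_i$. Let
$P=\{(i,j):y_i<y_j\}$ and $N=|P|\geq1$. For $e=(i,j)\in P$ put $\x_e=\x_j-\x_i$,
and write $[z]_+=\max(0,z)$. RankSVM minimizes
\[
J(\w)=\erisk(\w)+\lambda\|\w\|^2,\qquad
\erisk(\w)=\frac1N\sum_{e\in P}[1-\langle\w,\x_e\rangle]_+ .
\]
Let $\w^*$ be the minimizer and $J^*=J(\w^*)$. We put $\rho=2\max_i\|\x_i\|$, so
that $\|\x_e\|\leq\rho$, and assume $\rho>0$ and $0<\epsilon\leq1$. Strong
convexity and $J(0)=1$ give
\begin{equation}\label{eq:strong}
\lambda\|\bu-\w^*\|^2\leq J(\bu)-J^*,\qquad \lambda\|\w^*\|^2\leq J^*\leq1 .
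\end{equation}
The number $b=\erisk(\w^*)$ lies in $[0,1]$ and is at least $1-\rho\|\w^*\|$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
1\leq(b+\rho\|\w^*\|)^2\leq(1+\rho^2/\lambda)(b^2+\lambda\|\w^*\|^2)
\leq(1+\rho^2/\lambda)J^*.
\end{equation}
Thus relative error $\epsilon$ implies additive error $\epsilon$, and is implied
by additive error $\epsilon/(1+\rho^2/\lambda)$.

Let $s_i$ be the number of non-zero features of $\x_i$, with average $s\geq1$.
Unused features are discarded, so $n\leq ms$. The average cost of reading a pair
is
\[
\bar s=1+\frac1N\sum_{(i,j)\in P}(s_i+s_j).
\]
Always $\bar s\leq1+2\max_is_i$ and $\bar s\leq 1+ms\leq T$. If no score is shared by
more than half of the examples, then $N\geq m^2/4$. Since each example is in
fewer than $m$ pairs, this gives $\bar s\leq5s$.

Logarithms are to base two. Operations on real numbers, including square roots,
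and random draws have unit cost.

\section{Stochastic methods for smoothed risk minimization}\label{sec:opt}

We minimize a sequence of smooth approximations of $J$ \citep{nesterov05},
halving the smoothing parameter from one stage to the next as in \citet{adapt}.
The approximations are upper bounds on $J$, which makes a relative error
guarantee possible.

\subsection{Smoothing}

For $\mu>0$ define
\[
h_\mu(z)=\max_{0\leq\alpha\leq1}\{\alpha z+\mu\alpha(1-\alpha)\}.
\]
This function is convex in $z$ and non-decreasing in $\mu$, and
$[z]_+\leq h_\mu(z)\leq[z+\mu]_+$. Its derivative is the maximizing $\alpha$,
\begin{equation}\label{eq:derivative}
h_\mu'(z)=\frac{[z+\mu]_+-[z-\mu]_+}{2\mu}.
\end{equation}
Let $f_e(\w)=h_\mu(1-\langle\w,\x_e\rangle)$, let $R_\mu$ be the average of $f_e$
over $P$, and let $J_\mu(\w)=R_\mu(\w)+\lambda\|\w\|^2$. Then
$J\leq J_\mu\leq J_{2\mu}$. With $\mu$ we associate
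\[
q=\frac{\rho^2}{\lambda\mu},\qquad L=\frac{\lambda q}{2},\qquad
\delta_\mu=2\mu+\mu^2,\qquad \w^\circ=(1+\mu)\w^* .
\]
By (\ref{eq:derivative}), each $\nabla f_e$ is $L$-Lipschitz.

\begin{lemma}\label{lem:smooth}
For every $\mu>0$ and $\bu\in\mathbb{R}^n$,
\begin{gather}
J_\mu(\w^\circ)\leq\frac1N\sum_{e\in P}[1+\mu-\langle\w^\circ,\x_e\rangle]_+
+\lambda\|\w^\circ\|^2\leq(1+\delta_\mu)J^*,\label{eq:value}\\
\lambda\|\w^\circ-\bu\|^2\leq2(J_\mu(\bu)-J^*)+2\delta_\mu J^*.\label{eq:distance}
\end{gather}
\end{lemma}
\begin{proof}
The first inequality follows from $h_\mu(z)\leq[z+\mu]_+$. The middle expression
in (\ref{eq:value}) equals $(1+\mu)\erisk(\w^*)+(1+\mu)^2\lambda\|\w^*\|^2$, which is
at most $(1+\mu)^2J^*$. For (\ref{eq:distance}), combine
$\|\w^\circ-\bu\|^2\leq2\|\bu-\w^*\|^2+2\mu^2\|\w^*\|^2$ with (\ref{eq:strong}).
\end{proof}

A \emph{stage} takes $\mu$ and a point $\bu_0$, and returns a random point
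$\bu^+$ with
\begin{equation}\label{eq:stage}
\E J_\mu(\bu^+)-J^*\leq\tfrac18\bigl(J_\mu(\bu_0)-J^*\bigr)+2\delta_\mu J^* .
\end{equation}
We give two implementations, one for small and one for large $q$.

\subsection{Plain stages}

For small $q$ we use regularized dual averaging \citep{xiao}, which needs no
pass over the data. In our application $q$ is a power of two.

\begin{algorithm}[ht]
\KwIn{$\bu_0$, $\mu$}
$\gamma\leftarrow4/q$, \ $\bb\leftarrow\bu_0$\;
\For{$t\leftarrow1$ \KwTo $4q$}{
$\z_t\leftarrow\bb/(1+\gamma t)$\;
draw $e_t\in P$ uniformly, \
$\alpha_t\leftarrow h_\mu'(1-\langle\z_t,\x_{e_t}\rangle)$\;
$\bb\leftarrow\bb+\gamma\alpha_t\x_{e_t}/(2\lambda)$\;
}
\Return the average of $\z_1,\ldots,\z_{4q}$\;
\caption{Plain-Stage}\label{alg:plain}
\end{algorithm}

\begin{lemma}\label{lem:plain}
Algorithm~\ref{alg:plain} satisfies (\ref{eq:stage}).
\end{lemma}
\begin{proof}
Let $\ell_t(\w)=\alpha_t(1-\langle\w,\x_{e_t}\rangle)+\mu\alpha_t(1-\alpha_t)$, so
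that $\ell_t(\z_t)=f_{e_t}(\z_t)$. Define
\[
\Psi_0(\w)=\lambda\|\w-\bu_0\|^2,\qquad
\Phi_t=\Psi_{t-1}+\gamma\lambda\|\cdot\|^2,\qquad\Psi_t=\Phi_t+\gamma\ell_t .
\]
Setting the gradient to zero shows that $\z_t$ minimizes $\Phi_t$. Hence
$\Phi_t(\w)\geq\Phi_t(\z_t)+\lambda\|\w-\z_t\|^2$. Since
$\|\nabla\ell_t\|\leq\alpha_t\rho$ and $\gamma\rho^2/(4\lambda)=\mu$,
\begin{align*}
\min\Psi_t&\geq\Phi_t(\z_t)+\gamma f_{e_t}(\z_t)-\gamma\mu\alpha_t^2\\
&\geq\min\Psi_{t-1}
+\gamma\bigl(f_{e_t}(\z_t)+\lambda\|\z_t\|^2-\mu\alpha_t^2\bigr).
\end{align*}
Sum over $t$, and use $\min\Psi_0=0$ and $\min\Psi_{4q}\leq\Psi_{4q}(\w^\circ)$:
\[
\gamma\sum_t\bigl(f_{e_t}(\z_t)+\lambda\|\z_t\|^2\bigr)\leq
\lambda\|\w^\circ-\bu_0\|^2
+\gamma\sum_t\bigl(\ell_t(\w^\circ)+\mu\alpha_t^2+\lambda\|\w^\circ\|^2\bigr).
\]
Here $\ell_t(\w^\circ)+\mu\alpha_t^2=\alpha_t(1+\mu-\langle\w^\circ,\x_{e_t}\rangle)
\leq[1+\mu-\langle\w^\circ,\x_{e_t}\rangle]_+$. The pair $e_t$ is independent of
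$\z_t$, and $4q\gamma=16$. Taking expectations and using convexity and
(\ref{eq:value}), we get
\[
\E J_\mu(\bu^+)\leq\tfrac1{16}\lambda\|\w^\circ-\bu_0\|^2+(1+\delta_\mu)J^* .
\]
Now (\ref{eq:distance}) gives (\ref{eq:stage}).
\end{proof}

\subsection{Accelerated stages}

Let $M=\lceil T/\bar s\rceil$, so that reading $M$ random pairs costs about as
much as one exact gradient. For $q>M$ we use Algorithm~\ref{alg:acc}. Its
gradient estimator is that of \citet{svrg}, and the momentum that cancels the
variance is due to \citet{katyusha}. Its form and analysis follow the variants
of \citet{mig} and \citet{vrada}. Choosing the length of a round by comparing
the two gradient costs is familiar from matrix games \citep{carmon}.

\begin{algorithm}[ht]
\KwIn{$\bu_0$, $\mu$}
$\beta\leftarrow\sqrt{M/q}$, \ $\theta\leftarrow\beta/(1+\beta)$, \
$A\leftarrow1$, \ $\bb\leftarrow\bu_0$, \ $\bu\leftarrow\bu_0$\;
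\While{$A<24$}{
$\bg\leftarrow\nabla R_\mu(\bu)$, \ $\gamma\leftarrow\beta A/M$, \
$\z_0\leftarrow\bb/A$\;
\For{$t\leftarrow1$ \KwTo $M$}{
$\tilde\z_t\leftarrow(1-\theta)\bu+\theta\z_{t-1}$\;
draw $e\in P$ uniformly, \
$\bg_t\leftarrow\bg+\nabla f_e(\tilde\z_t)-\nabla f_e(\bu)$\;
$\bb\leftarrow\bb-\gamma\bg_t/(2\lambda)$, \ $\z_t\leftarrow\bb/(A+\gamma t)$\;
}
$\bu\leftarrow(1-\theta)\bu+\frac{\theta}{M}\sum_{t=1}^M\z_t$, \
$A\leftarrow(1+\beta)A$\;
}
\Return $\bu$\;
\caption{Accelerated-Stage}\label{alg:acc}
\end{algorithm}

\begin{lemma}\label{lem:acc}
If $q>M$, Algorithm~\ref{alg:acc} satisfies (\ref{eq:stage}) and performs at
most $6\sqrt{q/M}$ rounds of its while loop.
\end{lemma}
\begin{proof}
As $\beta<1$, we have $(1+\beta)^{1/\beta}\geq2$. So there are at most
$\lceil5/\beta\rceil\leq6/\beta$ rounds.

Start with $\Psi(\w)=\lambda\|\w-\bu_0\|^2$. At each inner step add
$\gamma(\ell_t(\w)+\lambda\|\w\|^2)$ to $\Psi$, where
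\[
\ell_t(\w)=R_\mu(\tilde\z_t)
+\langle\nabla R_\mu(\tilde\z_t),\z_{t-1}-\tilde\z_t\rangle
+\langle\bg_t,\w-\z_{t-1}\rangle .
\]
After step $t$ of a round, $\Psi(\w)$ equals
$\lambda(A+\gamma t)\|\w\|^2-2\lambda\langle\bb,\w\rangle$ plus a constant, so
its minimizer is $\z_t$. Let $\psi_t$ be its minimum and
$\Delta=\z_t-\z_{t-1}$. Then
\begin{equation}\label{eq:increase}
\psi_t-\psi_{t-1}\geq\lambda A\|\Delta\|^2
+\gamma\bigl(\ell_t(\z_t)+\lambda\|\z_t\|^2\bigr).
\end{equation}

Put $\hat\z_t=(1-\theta)\bu+\theta\z_t=\tilde\z_t+\theta\Delta$, and
\[
\xi=\bg_t-\nabla R_\mu(\tilde\z_t),\qquad
D=R_\mu(\bu)-R_\mu(\tilde\z_t)
-\langle\nabla R_\mu(\tilde\z_t),\bu-\tilde\z_t\rangle\geq0 .
\]
The definition of $\tilde\z_t$ and the smoothness of $R_\mu$ give
\begin{align*}
\theta\ell_t(\z_t)+(1-\theta)(R_\mu(\bu)-D)
&=R_\mu(\tilde\z_t)+\theta\langle\bg_t,\Delta\rangle\\
&\geq R_\mu(\hat\z_t)+\theta\langle\xi,\Delta\rangle
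-\tfrac12L\theta^2\|\Delta\|^2 .
\end{align*}
Also $\theta\|\z_t\|^2\geq\|\hat\z_t\|^2-(1-\theta)\|\bu\|^2$. With
$A'=(1+\beta)A$ we have $M\gamma=\theta A'=\beta A$ and $(1-\theta)A'=A$.
Substituting into (\ref{eq:increase}),
\begin{multline}\label{eq:step}
M(\psi_t-\psi_{t-1})\geq A'J_\mu(\hat\z_t)-AJ_\mu(\bu)\\
+A\Bigl\{D+\beta\langle\xi,\Delta\rangle
+\bigl(\lambda M-\tfrac12L\beta\theta\bigr)\|\Delta\|^2\Bigr\}.
\end{multline}
Since $\lambda M=2L\beta^2$ and $\theta\leq\beta$, the coefficient of
$\|\Delta\|^2$ is at least $L\beta^2$. The expression in braces is therefore at
least $D-\|\xi\|^2/(4L)$.

A convex function $f$ with $L$-Lipschitz gradient satisfies
\[
\|\nabla f(\bu)-\nabla f(\z)\|^2\leq
2L\bigl(f(\bu)-f(\z)-\langle\nabla f(\z),\bu-\z\rangle\bigr)
\]
\citep[Theorem 2.1.5]{nesterov04}. Apply this to each $f_e$ and average. A
variance is at most the second moment, so $\E\|\xi\|^2\leq2LD$ conditionally on
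the earlier draws. Hence the braces have non-negative expectation.

The next value $\bu'$ of $\bu$ is the average of the points $\hat\z_t$. Averaging
(\ref{eq:step}) over the round and using convexity gives
\[
\E[\psi_M-A'J_\mu(\bu')]\geq\E[\psi_0-AJ_\mu(\bu)].
\]
Chaining the rounds, the final $A$ and $\Psi$ satisfy
$A\,\E J_\mu(\bu^+)\leq J_\mu(\bu_0)+\E\Psi(\w^\circ)$. As $\bg_t$ is unbiased and
$R_\mu$ is convex, $\E\ell_t(\w^\circ)\leq R_\mu(\w^\circ)$. The weights $\gamma$
are deterministic and sum to $A-1$, so
\[
\E\Psi(\w^\circ)\leq\lambda\|\w^\circ-\bu_0\|^2+(A-1)J_\mu(\w^\circ).
\]
By Lemma~\ref{lem:smooth},
\[
A\bigl(\E J_\mu(\bu^+)-J^*\bigr)\leq3\bigl(J_\mu(\bu_0)-J^*\bigr)+(A+1)\delta_\mu J^*,
\]
and (\ref{eq:stage}) follows from $A\geq24$.
\end{proof}

\section{Efficient computation of gradients and updates}\label{sec:cost}

We now implement the stages without listing the pairs, and without dense vector
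operations in the inner loops.

\subsection{Sampling and exact gradients}

\begin{lemma}\label{lem:sample}
After $O(m\log m)$ preprocessing, a uniform element of $P$ can be drawn in
$O(1)$ time.
\end{lemma}
\begin{proof}
Sort the examples by score, and let $k_j$ be the number of scores below $y_j$.
Draw $j$ with probability $k_j/N$ from an alias table \citep{vose}. Then draw
$i$ uniformly from the first $k_j$ sorted examples.
\end{proof}

The next lemma is the sweep of \citet{airola}, with the subtree sums of
\citet{leelin}.

\begin{lemma}\label{lem:gradient}
The gradient $\nabla R_\mu(\w)$ and the value $J(\w)$ can be computed in $O(T)$
time.
\end{lemma}
\begin{proof}
Let $\bp=X\tr\w$. Then $\nabla R_\mu(\w)=\frac1N\sum_i(c_i-d_i)\x_i$, where
\[
c_i=\sum_{j:y_j>y_i}h_\mu'(1+p_i-p_j),\qquad
d_i=\sum_{j:y_j<y_i}h_\mu'(1+p_j-p_i).
\]
Negating all $p_i$ and $y_i$ exchanges these sums, so it suffices to treat
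$c_i$. By (\ref{eq:derivative}), we need
$\sum_{j:y_j>y_i}[\sigma+p_i-p_j]_+$ for all $i$ and for $\sigma=1\pm\mu$. The
case $\sigma=1$ gives $J(\w)$.

Visit the indices $i$ by increasing $p_i$. Keep the indices $j$ with
$p_j<\sigma+p_i$ in a red-black tree keyed by $y_j$. Each node stores the size
of its subtree and the sum of $p_j$ over it. One descent finds the number $k$
and the sum $\Sigma$ of the entries with key above $y_i$, and the required value
is $k(\sigma+p_i)-\Sigma$. There are at most $m$ insertions and $m$ queries, each
of cost $O(\log m)$. The two products with $X$ cost $O(ms)$.
\end{proof}

\subsection{Sparse updates}

Both stages need a weighted sum of the successive values $\bb_0,\bb_1,\ldots$ of
$\bb$, with weights $\pi_t$ known in advance. After computing the suffix sums of
the weights, we accumulate it from the increments:
\begin{equation}\label{eq:parts}
\sum_t\pi_t\bb_t=\Bigl(\sum_t\pi_t\Bigr)\bb_0
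+\sum_{k\geq1}\Bigl(\sum_{t\geq k}\pi_t\Bigr)(\bb_k-\bb_{k-1}).
\end{equation}

\begin{lemma}\label{lem:cost}
One round of Algorithm~\ref{alg:acc} takes $O(T)$ expected time. Consecutive
plain stages with $q=2,4,8,\ldots\leq M$, started from zero, take $O(T)$ expected
time in total.
\end{lemma}
\begin{proof}
In a round, store $\bb_t=\bb_t'-t\gamma\bg/(2\lambda)$ through the vector
$\bb_t'$. A step needs only the inner products of $\x_e$ with $\bu$, $\bg$ and
$\bb_{t-1}'$, and it adds a multiple of $\x_e$ to $\bb_{t-1}'$. In
(\ref{eq:parts}) the multiples of $\bg$ are collected in one scalar. So a step
costs $O(\bar s)$ in expectation, and a round needs $O(1)$ dense vector
operations. By Lemma~\ref{lem:gradient} the total is $O(T+n+M\bar s)=O(T)$.

For the plain stages, initialize the arrays of length $n$ once, and keep a list
of the coordinates occurring in the pairs drawn so far. All vectors vanish
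outside this list. By the end of the stage with parameter $q$ at most $8q$ pairs
have been drawn, so the list has expected length $O(q\bar s)$. The stage
consists of $4q$ sparse steps and $O(1)$ passes over the list. Its expected cost
is $O(q\bar s)$, and these costs sum to $O(M\bar s)=O(T)$.
\end{proof}

\subsection{Training time}

\begin{algorithm}[ht]
\KwIn{$X$, $\mathbf{y}$, $\lambda$, $\epsilon$}
$\w\leftarrow0$, \ $\mu\leftarrow\rho^2/\lambda$, \ $q\leftarrow1$\;
\While{$\mu>\epsilon/12$}{
$\mu\leftarrow\mu/2$, \ $q\leftarrow2q$\;
\eIf{$q\leq M$}{$\w\leftarrow$ Plain-Stage$(\w,\mu)$\;}
{$\w\leftarrow$ Accelerated-Stage$(\w,\mu)$\;}
}
\Return $\w$\;
\caption{RankSVM training}\label{alg:train}
\end{algorithm}

\begin{theorem}\label{thm:main}
For arbitrary real utility scores, $\lambda>0$ and $0<\epsilon\leq1$,
Algorithm~\ref{alg:train} returns $\w$ with $\E J(\w)\leq(1+\epsilon)J^*$ in
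expected time
\[
O\bigl(T+\sqrt{T\bar s\kappa}\bigr),\qquad T=ms+m\log m,\quad
\kappa=\frac{\rho^2}{\lambda\epsilon}.
\]
If no score is shared by more than half of the examples, or if $\max_is_i=O(s)$,
this is
\[
O\Bigl((ms+m\log m)\Bigl(1+\frac{\rho}{\sqrt{m\lambda\epsilon}}\Bigr)\Bigr).
\]
\end{theorem}
\begin{proof}
We claim that $\E J_\mu(\w)-J^*\leq4\delta_\mu J^*$ whenever the loop condition is
tested. Initially $\mu=\rho^2/\lambda$, and (\ref{eq:lower}) gives
$J_\mu(0)\leq1+\mu\leq(1+\mu)^2J^*=(1+\delta_\mu)J^*$. Suppose the claim holds for
$2\mu$. Since $J_\mu\leq J_{2\mu}$ and $\delta_{2\mu}\leq4\delta_\mu$,
Lemmas~\ref{lem:plain} and~\ref{lem:acc} bound the new expected difference by
$\frac18\cdot16\delta_\mu J^*+2\delta_\mu J^*=4\delta_\mu J^*$. This proves the
claim. At termination $4\delta_\mu\leq12\mu\leq\epsilon$, and $J\leq J_\mu$ gives
the error bound.

Preprocessing and the plain stages cost $O(T)$ by Lemmas~\ref{lem:sample}
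and~\ref{lem:cost}. Every stage has $\mu>\epsilon/24$, that is, $q<24\kappa$. As
$q$ doubles, the accelerated stages have $O(\sqrt{\kappa/M})$ rounds in total,
by Lemma~\ref{lem:acc}. Each costs $O(T)$, and $M\geq T/\bar s$. This gives the
first time bound. In both special cases $\bar s=O(s)=O(T/m)$, which gives the
second.
\end{proof}

The bound is $O(T+T\sqrt\kappa)$ because $\bar s\leq T$, and it is
$O(T+\bar s\kappa)$ by the inequality of arithmetic and geometric means. For a
high probability guarantee, run the algorithm $k$ times with accuracy
$\epsilon/2$ and keep the output with the least $J$. By Markov's inequality it
has $J(\w)\leq(1+\epsilon)J^*$ with probability at least $1-2^{-k}$.

\section{A compact formulation of the loss}\label{sec:compact}

A search tree evaluates the loss quickly, but an interior point solver needs the
loss written out as a convex program. We now construct such a program of nearly
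linear size. Relaxed comparator networks were introduced by \citet{goemans} to
describe the permutahedron. \citet{kim} use them to describe sets that are
symmetric within blocks of variables, starting from a description for sorted
blocks. For our loss, a direct description has quadratic size even for sorted
blocks. We overcome this by writing the loss between two blocks as a difference
of symmetric convex functions, in which the subtracted ones become linear after
sorting.

\subsection{Relaxed comparator networks}

A comparator replaces the values on two wires by their minimum and maximum.
Fixed networks of comparators can merge two sorted lists of total length $k$
with $O(k\log k)$ comparators, and sort $k$ values with $O(k\log^2k)$. They can
be generated in time linear in their size \citep{batcher}. Sorting networks of
size $O(k\log k)$ also exist \citep{aks}.

\begin{definition}
A relaxed comparator with inputs $a,b$ has two new real variables $c,d$ as its
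lower and upper outputs. Its defect is
\[
|c+d-a-b|+[a-d]_++[b-d]_+ .
\]
A relaxed network is a network whose comparators are all relaxed. Its defect is
the sum of their defects.
\end{definition}

The true outputs $c=\min(a,b)$ and $d=\max(a,b)$ have defect zero. Call a function
\emph{admissible} if it is convex, invariant under permutations of its
arguments, and $m$-Lipschitz in the $\ell_1$ norm.

\begin{lemma}\label{lem:network}
Assign arbitrary values to the variables of a relaxed network. If its input is
$\bp$, its output $\bo$ and its defect $V$, then
$\phi(\bp)\leq\phi(\bo)+2mV$ for every admissible $\phi$.
\end{lemma}
\begin{proof}
It suffices to treat one comparator, with the other wires fixed. Let
$d'=\max(a,b,d)$ and $c'=a+b-d'$. Then $(a,b)$ is a convex combination of
$(c',d')$ and $(d',c')$, so replacing $(a,b)$ by $(c',d')$ does not decrease
$\phi$. Further, $|d'-d|\leq[a-d]_++[b-d]_+$ and
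$|c'-c|\leq|c+d-a-b|+|d'-d|$. Hence $(c',d')$ is within twice the defect of
$(c,d)$ in the $\ell_1$ norm.
\end{proof}

For vectors of length at most $m$ define
\[
H(\ba,\bb)=\sum_{i,j}[1+a_i-b_j]_+,\qquad
S(\bt)=\sum_{i<j}\max(t_i,t_j),\qquad
\Lin(\bt)=\sum_j(j-1)t_j .
\]
The functions $S$, $H(\cdot,\bb)$ and $H(\ba,\cdot)$ are admissible. Let $|\ba|$
be the length of $\ba$, and let $(\ba+\one,\bb)$ denote concatenation. From
$[1+a-b]_+=\max(a+1,b)-b$ we obtain
\begin{equation}\label{eq:identity}
H(\ba,\bb)=S(\ba+\one,\bb)-S(\ba+\one)-S(\bb)-|\ba|\sum_jb_j .
\end{equation}
Also $S(\bt)-\Lin(\bt)=\sum_{i<j}[t_i-t_j]_+$, so
\begin{equation}\label{eq:lin}
\Lin(\bt)\leq S(\bt)\leq\Lin(\bt)+m^2\sum_k[t_k-t_{k+1}]_+ .
\end{equation}

\subsection{The formulation}

\begin{theorem}\label{thm:formula}
For arbitrary real utility scores, one can construct in $O(ms+m\log^2m)$ time
$Q=O(m\log^2m)$ affine functions $\ell_1,\ldots,\ell_Q$ of $\w$ and of $O(Q)$
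auxiliary variables $\bv$ such that, for every $\w$,
\begin{equation}\label{eq:formula}
N\erisk(\w)=\min_{\bv}\sum_{l=1}^Q[\ell_l(\w,\bv)]_+ .
\end{equation}
They have $O(ms+Q)$ non-zero coefficients in total, of magnitude at most
$m^{O(1)}(1+\rho)$. The minimum is attained with
$\|\bv\|_\infty\leq1+\rho\|\w\|$.

With $r$ distinct scores there is such a formula with $Q=O(m\log m\log r)$.
For $r=2$ this size is optimal in the worst case.
\end{theorem}
\begin{proof}
\emph{Construction.} Introduce variables $p_1,\ldots,p_m$, with input defect
$V_0=\sum_i|p_i-\langle\w,\x_i\rangle|$. Take a binary tree of height
$\lceil\log r\rceil$ whose leaves are the distinct scores in increasing order.
For a node $\nu$, let $\bp_\nu$ list the variables $p_i$ of the examples below
it. Each pair of $P$ is separated at exactly one internal node $\nu$, with left
child $\nu_0$ and right child $\nu_1$. Therefore
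\begin{equation}\label{eq:tree}
\sum_{(i,j)\in P}[1+p_i-p_j]_+=\sum_{\nu\text{ internal}}H(\bp_{\nu_0},\bp_{\nu_1}).
\end{equation}

At a leaf $\nu$, apply a relaxed sorting network to $\bp_\nu$ and call the output
$\bo_\nu$. At an internal node, write $\ba=\bo_{\nu_0}$ and $\bb=\bo_{\nu_1}$,
and use two relaxed merging networks. The first takes $(\ba,\bb)$ to $\bo_\nu$.
The second takes $(\ba+\one,\bb)$ to a vector $\bt_\nu$. Let $V_\nu'$ be the
defect of the second network, and put
\begin{align*}
V_\nu''&=\sum_k[t_{\nu,k}-t_{\nu,k+1}]_+,\\
\Lambda_\nu&=\Lin(\bt_\nu)-\Lin(\ba+\one)-\Lin(\bb)-|\ba|\sum_jb_j .
\end{align*}
Let $\bv$ consist of all the variables introduced, and let
$\Lambda=\sum_\nu\Lambda_\nu$. Let $V$ be the sum of $V_0$, of all $V_\nu''$, and
of the defects of all networks. Define
\[
G(\w,\bv)=[\Lambda]_++2m^2V .
\]
Since $|z|=[z]_++[-z]_+$, this is a sum of positive parts of affine functions.

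\emph{The minimum of $G$ is at most $N\erisk(\w)$.} Set
$p_i=\langle\w,\x_i\rangle$ and give every comparator its true outputs. All
$\bo_\nu$ and $\bt_\nu$ are then sorted, and $V=0$. By (\ref{eq:identity}) and
(\ref{eq:lin}), $\Lambda_\nu=H(\bp_{\nu_0},\bp_{\nu_1})$. Hence
$G=N\erisk(\w)$ by (\ref{eq:tree}). Every variable equals some $p_i$ or $p_i+1$,
which gives the bound on $\|\bv\|_\infty$.

\emph{The minimum of $G$ is at least $N\erisk(\w)$.} Let $\bv$ be arbitrary. The
sorting networks and the first merging networks in the subtree of $\nu$ together
form one relaxed network from $\bp_\nu$ to $\bo_\nu$. Let $V_\nu$ be its defect.
At an internal node, Lemma~\ref{lem:network} applied to each argument of $H$ gives
\[
H(\bp_{\nu_0},\bp_{\nu_1})\leq H(\ba,\bb)+2m(V_{\nu_0}+V_{\nu_1}).
\]
Applied to $S$ and the second network, and combined with (\ref{eq:lin}), it gives
\[
S(\ba+\one,\bb)\leq\Lin(\bt_\nu)+2mV_\nu'+m^2V_\nu'' .
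\]
For the two subtracted values of $S$ in (\ref{eq:identity}) we use
$S\geq\Lin$, which holds whether or not $\ba$ and $\bb$ are sorted. Thus
\[
H(\bp_{\nu_0},\bp_{\nu_1})\leq
\Lambda_\nu+2m(V_{\nu_0}+V_{\nu_1})+2mV_\nu'+m^2V_\nu'' .
\]
Sum over the internal nodes. Each comparator is counted at most
$\lceil\log r\rceil\leq m$ times, so the right side of (\ref{eq:tree}) is at most
$\Lambda+2m^2(V-V_0)$. The left side is at least $N\erisk(\w)-mV_0$. Hence
$N\erisk(\w)\leq G(\w,\bv)$.

\emph{Size.} Each level of the tree has $O(m\log m)$ merging comparators. The
leaves have $O(m\log^2m)$ comparators with Batcher's networks, or $O(m\log m)$
with those of \citet{aks}. A comparator contributes four terms with $O(1)$
coefficients each. The input defect has $2m$ terms and $O(ms)$ coefficients. The
function $\Lambda$ and the sums $V_\nu''$ have $O(m\log r)$ terms and coefficients
in total. The magnitude bound is immediate from the definitions.

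\emph{Optimality.} Let $m=2k$ and $X=I$, with $k$ examples at each of two
scores. Then $N\erisk(\w)=H(\ba,\bb)$ for $\w=(\ba,\bb)$. Suppose that
(\ref{eq:formula}) holds. By linear programming duality, its right side is the
maximum of $\sum_l\alpha_l\ell_l(\w,0)$ over the polytope
\[
\Bigl\{\alpha\in[0,1]^Q:\sum_l\alpha_l\nabla_{\bv}\ell_l=0\Bigr\}.
\]
A vertex is determined by which coordinates equal $0$ and which equal $1$. So
$H$ is a maximum of at most $3^Q$ affine functions. For any permutation $\pi$ of
$\{1,\ldots,k\}$, $H$ is affine near the point $b_j=j$, $a_i=\pi(i)-\frac12$, with
$\partial H/\partial a_i=\pi(i)$. Hence $3^Q\geq k!$, and $Q=\Omega(m\log m)$.
\end{proof}

\subsection{Reduction to classification}

In the rest of this section let $Z=m(2+\rho^2/\lambda)/\epsilon$. In the proofs
we take $\lambda=1$, by replacing $\x_i$ with $\x_i/\sqrt\lambda$ and $\w$ with
$\sqrt\lambda\,\w$. Then $\|\w^*\|\leq1$. We state additive guarantees. By
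(\ref{eq:lower}), relative ones follow with only a polynomial change in $Z$.

A \emph{classification SVM} is the problem of minimizing
$\frac1k\sum_{l=1}^k[1-\langle\bu,\z_l\rangle]_++\lambda'\|\bu\|^2$, where $\z_l$
is a feature vector multiplied by its label $\pm1$. It is a special case of
RankSVM: give each $\z_l$ score $1$, and add $k$ zero vectors with score $0$. The
next theorem is a converse.

\begin{theorem}\label{thm:svm}
From any RankSVM instance one can construct, in $O(ms+m\log^2m)$ time, a
classification SVM with $O(m\log^2m)$ examples and $O(ms+m\log^2m)$ non-zero
entries, together with a tolerance $\epsilon'$, with the following property. The
first $n$ coordinates of any $\epsilon'$-accurate solution, divided by
$\sqrt\lambda$, form a vector $\w$ with $J(\w)\leq J^*+\epsilon$. The entries,
$1/\lambda'$ and $1/\epsilon'$ are at most $Z^{O(1)}$ in magnitude.
\end{theorem}
\begin{proof}
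Write $\ell_l=c_l+\bar\ell_l$ with $\bar\ell_l$ linear. Let
$C=\max(1,\max_l|c_l|)$ and $B^2=2(1+\dim\bv)(1+\rho)^2/\epsilon$. The unknowns
are $\bu=(\w,\bv',\tau')$, and we abbreviate $\bv=B\bv'$ and $\tau=B\tau'$. Define
\begin{multline*}
F(\bu)=\sum_{l=1}^Q\Bigl[1-\tau+\frac{c_l\tau+\bar\ell_l(\w,\bv)}{C}\Bigr]_+\\
+4Q\bigl([1-\tau]_++[1+\tau/2]_+\bigr)+\frac NC\|\bu\|^2 .
\end{multline*}
Then $F/(9Q)$ is the objective of a classification SVM with $9Q$ examples and
$\lambda'=N/(9QC)$.

The first sum equals $G(\w,\bv)/C$ at $\tau=1$, and it is $2Q$-Lipschitz in
$\tau$. Also $[1-\tau]_++[1+\tau/2]_+\geq\frac32+\frac12|\tau-1|$. By
Theorem~\ref{thm:formula}, every $\bu$ therefore satisfies
$F(\bu)\geq6Q+\frac NCJ(\w)$. Let $\bv^*$ be the bounded minimizer in
(\ref{eq:formula}) at $\w^*$. The choice of $B$ gives
\[
F(\w^*,\bv^*/B,1/B)\leq6Q+\frac NC(J^*+\epsilon/2).
\]
So $\epsilon'=N\epsilon/(18QC)$ has the required property.
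\end{proof}

Consequently, consider running times that are polynomial in the number of
examples and of non-zero entries, and polylogarithmic in the numerical
parameters. Any such time achievable for one of the two problems is achievable
for the other, up to logarithmic factors.

\subsection{Training to high accuracy}

Let $\omega$ be the exponent of matrix multiplication. Call $\chi\geq\omega$ a
\emph{linear programming exponent} if the following task can be done in expected
time $k^{\chi+o(1)}\log^{O(1)}(k/\delta)$. The input is $0<\delta\leq1$ and a
feasible program $\min\{\mathbf{c}\tr\z:A\z=\bb,\ \z\geq0\}$ with $k$ variables,
where $A$ has full row rank and all feasible points have $\|\z\|_1\leq R$. The
output is a vector $\z\geq0$ with
\[
\mathbf{c}\tr\z\leq\mathrm{OPT}+\delta\|\mathbf{c}\|_\infty R,\qquad
\|A\z-\bb\|_1\leq\delta\Bigl(R\sum_{i,j}|A_{ij}|+\|\bb\|_1\Bigr).
\]
\citet{cls} prove that $\max(\omega,\frac52-\frac{\alpha_0}2,\frac{13}6)<2.38$ is
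such an exponent, where $\alpha_0$ is the dual exponent of matrix multiplication.
The preprint \citep{truly} reports a solver with exponent $\omega$, and
\citet{ninefourths} reports $\omega\leq9/4$. The theorem below does not depend on
these two preprints, but with them its bound becomes $m^{9/4+o(1)}$ up to
logarithms.

\begin{theorem}\label{thm:high}
Let $\chi$ be a linear programming exponent. Given the Gram matrix $X\tr X$ and
arbitrary real utility scores, one can compute $\ba\in\mathbb{R}^m$ with
$J(X\ba)\leq J^*+\epsilon$ in expected time $m^{\chi+o(1)}\log^{O(1)}Z$.
\end{theorem}
\begin{proof}
We first reduce the dimension to $m$. Append the rows of $\sqrt\epsilon I_m$ to
$X$, obtaining a matrix $X'$ with objective $J'(\w,\w')$. Then $\min J'\leq J^*$,
and
\[
J(\w)\leq J'(\w,\w')+\sqrt{2\epsilon}\,\|\w'\|-\|\w'\|^2
\leq J'(\w,\w')+\epsilon/2 .
\]
Compute a Cholesky factorization $U\tr U=X\tr X+\epsilon I$ and $U^{-1}$ in time
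$m^{\omega+o(1)}$ \citep{bunch}. The columns of $X'U^{-1}$ are an orthonormal basis
of the column space of $X'$, which contains the minimizer of $J'$. Moreover,
$J'(X'U^{-1}\bu)=J_U(\bu)$, the RankSVM objective for the data matrix $U$. It thus
suffices to minimize $J_U$ within $\epsilon/2$ and to return $\ba=U^{-1}\bu$.

Apply Theorem~\ref{thm:formula} to $U$. We linearize the regularizer by repeated
folding, in the manner of \citet{bental}. Let
$K=\lceil\log(4m/\epsilon)\rceil$, and write $z_{j,0}=u_j$. Consider the linear
program
\begin{align*}
\text{minimize}\quad&\frac1N\sum_{l=1}^Q\zeta_l
+\sum_{j=1}^m\sum_{k=1}^K(2^{1-k}z_{j,k}+4^{-k})\\
\text{subject to}\quad&\zeta_l\geq0,\quad\zeta_l\geq\ell_l(\bu,\bv),\\
&|z_{j,k-1}|\leq z_{j,k}+2^{-k},\quad|z_{j,k}|\leq2^{-k}\qquad(k\geq1),
\end{align*}
with every variable also restricted to $[-B,B]$, where now $B=N+\rho+3$. We use
the identity
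\begin{equation}\label{eq:fold}
(z_{j,k}+2^{-k})^2-z_{j,k}^2=2^{1-k}z_{j,k}+4^{-k}.
\end{equation}

Take the minimizer $\bu$ of $J_U$, which has $|u_j|\leq1$, together with its
minimizing $\bv$, $\zeta_l=[\ell_l(\bu,\bv)]_+$ and $z_{j,k}=|z_{j,k-1}|-2^{-k}$.
This point is feasible, because $\zeta_l\leq N$ and the columns of $U$ have norm
at most $\rho/2+1$. By (\ref{eq:fold}), the sum over $k$ telescopes to
$u_j^2-z_{j,K}^2$. Hence $\mathrm{OPT}\leq\min J_U$.

Conversely, suppose that a point violates each constraint by at most
$\eta\leq1$. Then $z_{j,k-1}^2\leq(z_{j,k}+2^{-k})^2+5\eta$,
$z_{j,K}^2\leq4^{-K}+2\eta$ and $[\ell_l]_+\leq\zeta_l+\eta$. By (\ref{eq:fold})
and (\ref{eq:formula}), $J_U(\bu)$ exceeds the objective value of the point by at
most
\[
m4^{-K}+(Q+7mK)\eta\leq\epsilon/4+(Q+7mK)\eta .
\]

Shift the variables by $B$ and add a slack variable to every linear inequality.
This gives a program in standard form, of full row rank, with $O(Q+mK)$
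variables. Its coefficients and its radius $R$ are at most $Z^{O(1)}$. A
suitable $\delta=Z^{-O(1)}$ therefore makes both the objective error and
$(Q+7mK)\eta$ at most $\epsilon/8$. The solver then returns $\bu$ with
$J_U(\bu)\leq\min J_U+\epsilon/2$ within the stated time.
\end{proof}

Since only the Gram matrix is used, the theorem covers kernel RankSVM as well. In
the linear case that matrix costs $O(m^2s)$ or $\lceil n/m\rceil m^{\omega+o(1)}$
operations, which is within the bound when $n=O(m)$.

\section{Conclusion}\label{sec:conclusion}

For real valued scores without a majority level, we have lowered the cost of
linear RankSVM training to that of $O(1+\sqrt{\kappa/m})$ subgradient evaluations.
The bundle method needs $O(\kappa)$ of them, and smoothing about $\sqrt\kappa$. We
have also given an exact formulation of the loss with $O(m\log^2m)$ hinge terms,
which lets high accuracy solvers for classification and linear programming be
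used without forming the pairs.

The results are theoretical, and we have not tested the methods experimentally.
Unlike the bundle method, Algorithm~\ref{alg:train} is randomized. The reduction
of Theorem~\ref{thm:svm} adds $O(m\log^2m)$ features, so it does not transfer
bounds that rely on a small dimension. It remains open whether $O(m\log m)$ hinge
terms suffice for arbitrary scores.

\end{document}
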